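# The price of orthonormality in product expansions of stochastic processes

Claude

*Autonomous unpublished manuscript*

**Summary.** Marginal functional principal component analysis expands a process in orthonormal products of univariate functions, chosen one argument at a time. We determine how many terms such nested expansions need when there are $d$ arguments. Suppose that the process is a sum of $N$ arbitrary product terms and that a fixed fraction in $[1/2,1)$ of its variance is to be explained. For $d\ge2$ and $N$ above an absolute constant, the worst-case number of nested terms is $\exp[\Theta\{\min(d,\log N)\log(Nd)\}]$. For $d\ge N$ this is $d^{\Theta(\log N)}$, and the same order is necessary for all orthonormal systems of product functions, nested or not. Marginal eigenfunctions can need exponentially many terms already for $N=2$. The optimal order is attained by rotating them at random. For every square integrable process, a randomized expansion of this size matches the best $N$-term product expansion in expected squared error, up to any fixed fraction of the total variance. Its factors are complex valued; a real version has the same guarantee against real orthonormal product expansions. Under a specified design, with known mean and moment and approximation conditions, two noisy measurements on each of polynomially many subjects give the bound with twice the optimal error.

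*Keywords*: Curse of dimensionality; Functional data analysis; Marginal kernel; Oracle inequality; Orthogonal tensor decomposition; Sparse design

## 1. Introduction

Many functional observations depend on several arguments, such as age, period, location or the inputs of a computer experiment. We consider a real centred process $X(s_1,\ldots,s_d)$ on $[0,1]^d$ with total variance $V=E\int X^2\in(0,\infty)$. Its Karhunen–Loève expansion is as short as possible, but each of its eigenfunctions depends on all $d$ arguments.

For $d=2$, Chen, Delicado and Müller (2017) proposed *marginal functional principal component analysis* (FPCA). One expands $X$ in the eigenfunctions of the marginal covariance kernel of the first argument, and then applies FPCA to each score process. Repeating this step gives a *nested expansion*

$$X(s)=\sum_{j_1,\ldots,j_d}\chi_{j_1\ldots j_d}\,\psi_{j_1}(s_1)\,\psi_{j_1j_2}(s_2)\cdots\psi_{j_1\ldots j_d}(s_d).\tag{1}$$

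Every factor is a curve. The products are orthonormal, so scores are inner products and explained variances add up. In their simpler *product FPCA*, the factors for one argument do not depend on the indices of the others.

Chen *et al.* (2017) asked how close these expansions are to optimal. Their theorem 2 bounds the excess error over the best expansion of the same form by $aV$, where $a$ is the largest fraction of variance that the second stage of the method leaves unexplained. It does not say how many terms make $a$ small. Two questions therefore remain. If a short product expansion exists, does marginal FPCA find a comparably short one? And how many terms are lost by insisting on orthonormal, nested products at all?

Marginal kernels were also used by Park and Staicu (2015), and separability conditions suited to them were studied by Lynch and Chen (2018) and Zapata *et al.* (2022). Consagra *et al.* (2021) fitted product functions without orthogonality, a problem that can be ill posed (de Silva and Lim, 2008). For arrays, expansion (1) is the recursive decomposition of Batselier *et al.* (2015) and Azaïez *et al.* (2016), and it is an orthogonal decomposition in the sense of Kolda (2001). Product FPCA corresponds to the higher order singular value decomposition (De Lathauwer *et al.*, 2000), whose error factor is tight (Fahrbach and Ghadiri, 2025). Keeping $N$ functions per argument in that decomposition produces $N^d$ terms. Song *et al.* (2019) matched the best $N$-term expansion within a factor $1+\varepsilon$ by using $O\{(N/\varepsilon)^d\}$ terms. In quantum learning, Bakshi *et al.* (2024) found a nearly best single product, and Arunachalam and Dutt (2026) learned superpositions with bounded coefficients. None of these results determines the length of an orthonormal expansion.

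We answer both questions. Marginal FPCA can need $(3/2)^d/2$ terms to explain half the variance of a two-term process. A random rotation of its eigenfunctions removes this failure. For every $X$, the resulting complex-valued expansion has expected error within $\eta V$ of that of the best $N$-term product expansion, and it has at most

$$\exp\big[C\min\{d,\log(2N/\eta)\}\log(2Nd/\eta)\big]\tag{2}$$

terms (theorem 1). No eigengap, smoothness or separability is assumed. A real version competes with all real orthonormal product expansions (theorem 2). For fixed $\eta\le1/2$ and large $N$, the order of the exponent cannot be improved by any nested expansion or, if $d\ge N$, by any orthonormal product expansion (theorem 3). Thus orthonormality has a superpolynomial price, and for $d\ge N$ nestedness does not change its order.

Section 2 describes the method and an estimator for sparse designs. The theorems are stated in Section 3, examples are in Section 4 and a discussion is in Section 5. Proofs are in Appendix A.

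## 2. Randomized marginal functional principal component analysis

### 2.1. Modelling

Functions may be complex unless stated otherwise. Norms and inner products are those of $L^2$, and for random objects they include the expectation, so that $\|X\|^2=V$. A *product function* is $y(s)=\prod_i y_i(s_i)$ with $\|y_i\|=1$.

A *nested system* is given by a finite rooted tree of depth $d$. Each internal node is assigned an argument, and each path from the root to a leaf meets every argument once. The edges leaving a node carry orthonormal functions of its argument. A leaf $v$ defines the product $e_v$ of the functions along its path and the score $\chi_v=\int X\bar e_v$. The $e_v$ are orthonormal, and $e_v$ explains variance $\|\chi_v\|^2$. Our construction uses the order $1,\ldots,d$; the lower bounds allow the order to vary between branches.

The first benchmark is

$$Q_N=\inf\Big\|X-\sum_{k=1}^NZ_ky_k\Big\|^2,\tag{3}$$

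over all product functions $y_k$ and square integrable scores $Z_k$. Let $Q_N^{\rm r}$ be the corresponding infimum over finite sums of any length with real factors, real scores and $\sum_k\|Z_k\|\le(NV)^{1/2}$. By the Bessel and Cauchy–Schwarz inequalities, these sums include the projection of $X$ on any $N$ real orthonormal product functions.

For $A\subset\{1,\ldots,d\}$, the marginal kernel is

$$G_A(s_A,u_A)=\int E\{X(s_A,t)\overline{X(u_A,t)}\}\,\mathrm dt,$$

where $t$ collects the other arguments and $G_\emptyset=V$. Write $\lambda_1(G_A)\ge\lambda_2(G_A)\ge\ldots$ for its eigenvalues and put

$$T_N=2^{-d}\sum_A\sum_{j>N}\lambda_j(G_A).\tag{4}$$

The Eckart–Young theorem gives $T_N\le Q_N$. Averaging over random subsets of arguments is familiar from the product test of Harrow and Montanaro (2013).

### 2.2. Construction of the basis

Fix integers $P\ge1$ and $K\ge0$. Let $\zeta$ be uniform on

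$$\{0,\ \sqrt2,\ \sqrt2e^{2\pi\mathrm i/3},\ \sqrt2e^{4\pi\mathrm i/3}\}\quad\text{(complex version)}\qquad\text{or}\qquad\{0,\ \sqrt3,\ -\sqrt3\}\quad\text{(real version)}.$$

In the real version all eigenfunctions are taken real. Ties may be broken by any rule.

*Step 1*: let $\pi_i$ project argument $i$ on the leading $P$ eigenfunctions of $G_{\{i\}}$. Place the product FPCA approximation $X'=\pi_1\cdots\pi_dX$ at the root.

*Step 2*: suppose that a node holds a non-zero process $W(s_i,\ldots,s_d)$. While its marginal kernel in $s_i$ has rank at least 2, take the two leading eigenpairs $(\lambda_1,\psi_1)$ and $(\lambda_2,\psi_2)$, draw a fresh $\zeta$ and put

$$u=\frac{\lambda_1^{1/2}\psi_2+\bar\zeta\lambda_2^{1/2}\psi_1}{(\lambda_1+|\zeta|^2\lambda_2)^{1/2}},\qquad W_u=\int W\bar u\,\mathrm ds_i.\tag{5}$$

Create a *minor* child with edge function $u$ and process $W_u$, and replace $W$ by $W-uW_u$. This removes the direction $u$ from the range of the kernel. When the rank reaches 1, $W=uW_u$ for a unit function $u$, which defines the *major* child.

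*Step 3*: repeat step 2 at the children. Let $J(v)$ count the minor edges on the path to $v$, and return

$$X_{P,K}=\sum_{v:\,J(v)\le K}\chi_ve_v.$$

Taking $\zeta=0$ throughout gives marginal FPCA of $X'$. The construction depends on $X$ only through its covariance, and only kernels in a single argument are diagonalized. Branches with more than $K$ minor edges need not be generated. Each node has one major and at most $P-1$ minor children, so $X_{P,K}$ has at most

$$\min\{P^d,(dP)^K\}\tag{6}$$

terms. This way of counting goes back to the rank of a decision tree (Ehrenfeucht and Haussler, 1989).

### 2.3. Estimating procedure for sparse designs

Divide $n=dn_0$ independent subjects into $d$ groups of size $n_0$. A subject in group $i$ contributes two measurements

$$O=X(S,T)+\varepsilon,\qquad O'=X(S',T)+\varepsilon'.$$

Here $S$ and $S'$ are uniform on $[0,1]^i$ and $T$ is uniform on $[0,1]^{d-i}$. The errors have mean 0, and $X,S,S',T,\varepsilon,\varepsilon'$ are independent. For each argument fix an $L$-dimensional space $\mathcal B_i$ spanned by real functions, and fix an integer $r$.

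Let $\mathcal U_0$ be the scalars. For $i=1,\ldots,d$, let $g$ be the vector of a real orthonormal basis of $\mathcal E_i=\mathcal U_{i-1}\otimes\mathcal B_i$. Let $\hat\Gamma_i$ be the symmetrized average of $OO'g(S)g(S')^{\rm T}$ over group $i$. Let $\mathcal U_i\subset\mathcal E_i$ be spanned by its leading $r$ eigenvectors, or by all of them if there are fewer.

Finally, let $\hat C$ be the positive part of the compression of $\hat\Gamma_d$ to $\mathcal U_d$. Apply the complex version of steps 1–3 to the covariance $\hat C$, and let $\hat\Pi$ project on the retained product functions. The construction of the $\mathcal U_i$ follows the sequential truncation of Oseledets (2011), Cramer *et al.* (2010) and Bakshi *et al.* (2024).

## 3. Theoretical properties

Put $\theta=121/120$ and let $E_\zeta$ denote expectation over the randomization. The first two theorems hold for every real centred process with $0<V<\infty$ and for all $N,P\ge1$ and $K\ge0$.

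*Theorem 1.* The complex version satisfies

$$E_\zeta\|X-X_{P,K}\|^2\le\min(Q_N,2T_N)+\{dN^2/P+2(N\theta^{-K})^{1/3}\}V.$$

*Theorem 2.* The real version satisfies

$$E_\zeta\|X-X_{P,K}\|^2\le Q_N^{\rm r}+2N^{1/2}\{(d/P)^{1/2}+\theta^{-K}\}V.$$

For $0<\eta\le1$, both remainders are at most $\eta V$ if

$$P=\lceil16dN^2/\eta^2\rceil,\qquad K=\lceil\log_\theta(64N/\eta^3)\rceil.\tag{7}$$

Bound (6) then has the form (2). The term $2T_N$ supports the suggestion of Chen *et al.* (2017) that marginal eigenvalues can diagnose whether a product representation will succeed. The next result gives the converse to bound (2).

*Theorem 3.* There are absolute constants $c>0$ and $N_0$ such that the following statements hold for $N\ge N_0$.

(a) If $d\ge(\log_2N)^3$, there is a process for which every orthonormal family of product functions that explains half the variance has at least $d^{\,c\log N}$ members.

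(b) If $d\ge2$, there is a process for which every nested system that explains half the variance has at least $\exp\{c\min(d,\log N)\log(Nd)\}$ members.

Both processes are real Gaussian sums of at most $N$ product terms and satisfy $Q_N=Q_N^{\rm r}=0$. The approximating functions may be complex.

Let $M_{\rm nest}(N,d)$ be the least $M$ such that every process with $Q_N=0$ has a nested system of at most $M$ functions that leaves variance at most $\eta V$ unexplained. Define $M_{\rm orth}(N,d)$ in the same way with arbitrary orthonormal families of product functions. Theorems 1 and 3 immediately give the orders of these quantities.

*Corollary 1.* Fix $0<\eta\le1/2$ and let $N\ge N_0$. With constants that depend only on $\eta$,

$$\begin{aligned}\log M_{\rm nest}(N,d)&\asymp\min(d,\log N)\log(Nd)&&(d\ge2),\\ \log M_{\rm orth}(N,d)&\asymp\log N\log d&&(d\ge N).\end{aligned}$$

For the estimator of Section 2.3 we need two conditions.

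*Assumption 1.* Given the design points, $O$ and $O'$ have fourth moments at most $\kappa V^2$.

*Assumption 2.* $\sum_i\|X-\beta_iX\|^2\le\eta^2V$, where $\beta_i$ projects argument $i$ on $\mathcal B_i$.

If $\|\partial X/\partial s_i\|^2\le BV$ for each $i$, assumption 2 holds for cosine bases with $L=\lceil(Bd)^{1/2}/\eta\rceil$. No mixed derivatives are needed.

*Theorem 4.* Let $0<\eta\le1$, let assumptions 1 and 2 hold and use the tuning (7). If $r=\lceil dN/\eta^2\rceil$ and $n\ge\kappa dL^2r^4$, then

$$E\|X-\hat\Pi X\|^2\le2Q_N+19\eta V,$$

where $X$ is a new subject and $E$ averages over the sample and the randomization.

## 4. Three examples

Let $f_0,f_1,\ldots$ be real and orthonormal, and let $Z_1,Z_2$ be independent standard normal variables.

(a) *Unrotated eigenfunctions fail.* Put $f_\pm=(2/3)^{1/2}f_0\pm(1/3)^{1/2}f_1$ and

$$X=2^{-1/2}(Z_1f_+^{\otimes d}+Z_2f_-^{\otimes d}).$$

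Each one-argument kernel has eigenfunctions $f_0,f_1$ and distinct eigenvalues $2/3,1/3$. Up to scale and the sign of $Z_2$, both score processes have the same form as $X$. Hence product FPCA, and marginal FPCA in any order, use the products of $f_0$ and $f_1$. Each explains at most $(2/3)^d$ of the variance. Since $Q_2^{\rm r}=0$, the real randomized version needs only polynomially many terms in $d$ for fixed $\eta$.

(b) *Theorem 1 needs complex factors.* Consider the plane wave

$$X=Z_1\cos(2\pi\textstyle\sum_is_i)+Z_2\sin(2\pi\sum_is_i),$$

as in Beylkin and Mohlenkamp (2005). Its covariance is the average of the projections on $g^{\otimes d}$ and $\bar g^{\otimes d}$, where $g(s)=e^{2\pi\mathrm is}$, so $Q_2=0$. A real unit function $f$ has $|\langle g,f\rangle|^2=|\langle\bar g,f\rangle|^2\le1/2$. Every real product function therefore explains at most $2^{-d}$ of the variance.

(c) *The factor 2 in theorem 1 is optimal.* For $X=Z_1m^{-1/2}\sum_{j=1}^mf_j(s_1)f_j(s_2)$ we have $V=1$ and $T_N\le1/2$. Any $M$ product terms leave variance at least $1-M/m$, which tends to 1 as $m\to\infty$.

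## 5. Discussion

The nested form of marginal FPCA is worst-case optimal among orthonormal product expansions when $d\ge N$, up to the constant in the exponent. Its weakness lies in the choice of eigenfunctions, which can leave the score processes as complicated as the original process. After randomization, each minor edge is paid for by an expected concentration of the remaining marginal spectra.

The bounds concern orders of growth. The constant $\theta$ is close to 1, so the gain over $P^d$ appears only when $d$ is much larger than $\log N$. We claim no gain for $d=2$ and have not studied numerical performance. The optimal dependence on $\eta$, and the order of $\log M_{\rm orth}$ when $d$ is much smaller than $N$, remain open.

## Appendix A: Proofs

We regard a process $W$ as a tensor whose last factor is $L^2(\Omega)$, where $\Omega$ is the sample space. For a set $A$ of arguments it becomes a matrix $W_{[A]}$, with rows indexed by $A$ and columns by the other arguments and $\Omega$. Then $G_A(W)=W_{[A]}W_{[A]}^*$. Moreover

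$$t_A(W)=\sum_{j>N}\lambda_j\{G_A(W)\}$$

is the squared distance from $W_{[A]}$ to the matrices of rank at most $N$. After step 1 all matrices can be taken finite.

In step 2, write $W=\sum_j\lambda_j^{1/2}\psi_j\otimes F_j$ with orthonormal $F_j$. Equation (5) gives

$$W_u=p^{1/2}F,\qquad F=\frac{\zeta F_1+F_2}{(1+|\zeta|^2)^{1/2}},\qquad p=\frac{\lambda_1\lambda_2(1+|\zeta|^2)}{\lambda_1+|\zeta|^2\lambda_2},\tag{8}$$

and $\lambda_2\le p\le(1+|\zeta|^2)\lambda_2$.

All $e_v$ lie in the range of $\pi_1\cdots\pi_d$, and the unpruned tree represents $X'$ exactly. Consequently

$$\|X-X_{P,K}\|^2=\|X-X'\|^2+\sum_{J(v)>K}\|\chi_v\|^2.\tag{9}$$

### A.1. Two lemmas

*Lemma 1.* $\|X-X'\|^2+T_N(X')\le\min\{Q_N,2T_N(X)\}+dN^2V/P$.

*Proof.* The projections $D_0=\pi_1\cdots\pi_d$ and $D_i=\pi_1\cdots\pi_{i-1}(I-\pi_i)$, $1\le i\le d$, are mutually orthogonal and sum to $I$. Each is a product of one-argument operators, so none increases the rank of any $W_{[A]}$. For $i\ge1$,

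$$\lambda_1\{G_{\{i\}}(D_iX)\}\le\lambda_{P+1}\{G_{\{i\}}(X)\}\le V/P.\tag{10}$$

If $Y$ has $N$ product terms, then

$$\|X-Y\|^2=\sum_{i=0}^d\|D_iX-D_iY\|^2\ge T_N(X')+\sum_{i=1}^dt_{\{i\}}(D_iX).$$

By inequality (10), the last sum is at least $\|X-X'\|^2-dNV/P$. This proves the bound with $Q_N$.

The same decomposition gives $t_A(X)\ge\sum_{i=0}^dt_A(D_iX)$. Fix $i\ge1$ and $B\not\ni i$, and put $W=D_iX$. There are projections $\Pi$ and $\Pi'$ of rank at most $N$ with

$$\|W-\Pi W\|^2=t_B(W),\qquad\|W-\Pi'W\|^2=t_{B\cup\{i\}}(W).$$

The first acts on $B$, and the second on the factors outside $B\cup\{i\}$, including $\Omega$. They commute, and their product has rank at most $N^2$ on the factors other than $i$. Thus

$$t_B(W)+t_{B\cup\{i\}}(W)\ge\|W\|^2-\|\Pi\Pi'W\|^2\ge\|W\|^2-N^2V/P.$$

Averaging over $B$ and summing over $i$ gives $2T_N(X)\ge2T_N(X')+\|X-X'\|^2-dN^2V/P$. ∎

Define

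$$\ell(x)=2\{(1+x)^{1/2}-1\},\qquad q(x)=\ell(x)-x\ell'(x)=\frac{\{(1+x)^{1/2}-1\}^2}{(1+x)^{1/2}}.$$

On $[0,\infty)$, $\ell$ is concave, $q$ is increasing and $-x^2\ell''(x)\ge q(x)/2$.

*Lemma 2.* Let $F_1,F_2$ be any complex matrices of equal size. Define $F$ by expression (8), with the complex version of $\zeta$. Put $\Sigma=\sum_jF_jF_j^*$ and $\Sigma'=\sum_jF_j^*F_j$. Then

$$\operatorname{tr}\ell(\Sigma/2)+\operatorname{tr}\ell(\Sigma'/2)-2E_\zeta\operatorname{tr}\ell(FF^*)\ge\tfrac1{48}\{\operatorname{tr}q(\Sigma)+\operatorname{tr}q(\Sigma')\}.$$

*Proof.* Let $R=(I+\Sigma)^{-1}$ and $R'=(I+\Sigma')^{-1}$. Put $a=\operatorname{tr}\{(R\Sigma)^2\}$ and $b=\operatorname{tr}\{(R'\Sigma')^2\}$. We first show that

$$\log\det(I+\Sigma/2)+\log\det(I+\Sigma'/2)-2E_\zeta\log\det(I+FF^*)\ge(a+b)/24.\tag{11}$$

The four vectors $w=(\zeta,1)/(1+|\zeta|^2)^{1/2}$ form the tetrahedral design (Renes *et al.*, 2004). Direct calculation gives

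$$E_\zeta(w_j\bar w_k)=\delta_{jk}/2,\qquad E_\zeta(w_j\bar w_kw_l\bar w_m)=(\delta_{jk}\delta_{lm}+\delta_{jm}\delta_{kl})/6.$$

Hence $\Delta=FF^*-\Sigma/2$ has mean 0, and

$$E_\zeta\operatorname{tr}\{(R\Delta)^2\}=\frac{a+a'}6-\frac a4=\frac{2a'-a}{12},\qquad a'=\Big\|\sum_jF_j^*RF_j\Big\|_{\rm HS}^2.$$

Since $FF^*\le\Sigma$, we have $R_t=(I+\Sigma/2+t\Delta)^{-1}\ge R$ for $0\le t\le1$. Therefore

$$\frac{\mathrm d^2}{\mathrm dt^2}\log\det(I+\Sigma/2+t\Delta)=-\operatorname{tr}\{(R_t\Delta)^2\}\le-\operatorname{tr}\{(R\Delta)^2\}.$$

Apply Taylor's formula, and repeat the argument for $F^*F$ with $b'=\|\sum_jF_jR'F_j^*\|_{\rm HS}^2$. The left-hand side of inequality (11) is then at least $(2a'+2b'-a-b)/24$. It remains to prove $a'+b'\ge a+b$.

Choose row and column bases in which $\Sigma=\operatorname{diag}(r_k)$ and $\Sigma'=\operatorname{diag}(c_l)$. The weights $\omega_{kl}=\sum_j|F_j(k,l)|^2$ have row sums $r_k$ and column sums $c_l$. With $x_k=r_k/(1+r_k)$ and $y_l=c_l/(1+c_l)$,

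$$a=\sum_kx_k^2=\sum_{k,l}\omega_{kl}x_k(1-x_k),\qquad b=\sum_ly_l^2=\sum_{k,l}\omega_{kl}y_l(1-y_l).$$

Keeping only diagonal entries and using $z^2\ge2zy_l-y_l^2$ gives

$$a'\ge\sum_l\Big\{\sum_k\omega_{kl}(1-x_k)\Big\}^2\ge2\sum_{k,l}\omega_{kl}(1-x_k)y_l-b.$$

Similarly $b'\ge2\sum_{k,l}\omega_{kl}(1-y_l)x_k-a$. Adding,

$$a'+b'-a-b\ge2\sum_{k,l}\omega_{kl}(x_k-y_l)^2\ge0.$$

This proves inequality (11).

For the measure $\mu(\mathrm dt)=\pi^{-1}(t-1)^{-1/2}\mathrm dt$ on $(1,\infty)$,

$$\ell(x)=\int\log(1+x/t)\,\mu(\mathrm dt),\qquad-x^2\ell''(x)=\int\Big(\frac x{t+x}\Big)^2\mu(\mathrm dt).$$

Apply inequality (11) to $t^{-1/2}F_j$, integrate, and use $-x^2\ell''\ge q/2$. ∎

### A.2. Proof of theorem 1

The argument is in the spirit of entropy reduction by conditioning (Barak *et al.*, 2011) and of the information gained from a random measurement (Jozsa *et al.*, 1994).

For $\tau>0$ and a positive semidefinite matrix $G$ with trace $g>0$, define

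$$\mathcal L_\tau(G)=\tau g\operatorname{tr}\ell\{G/(\tau g)\},\qquad\mathcal L_\tau(0)=0.$$

This function depends only on the non-zero eigenvalues. It is the homogeneous extension of a concave function on matrices of trace 1, so it is superadditive. Let $\Phi_\tau(W)$ be the average of $\mathcal L_\tau\{G_A(W)\}$ over all subsets $A$ of the arguments of $W$.

We claim that one rotation, with $W'=W-uW_u$, satisfies

$$E_\zeta\{\Phi_\tau(W')+\Phi_{\theta\tau}(W_u)\}\le\Phi_\tau(W).\tag{12}$$

Fix $B\subset\{i+1,\ldots,d\}$ and regard the $F_j$ as matrices with rows indexed by $B$. Define $\Sigma$ and $\Sigma'$ from $F_1,F_2$ as in lemma 2. For every value of $\zeta$ we have $G_B(W)=G_B(W')+pFF^*$. Hence

$$G_B(W)=E_\zeta\{G_B(W')+(p-\lambda_2)FF^*\}+\lambda_2\Sigma/2.$$

Superadditivity yields

$$\mathcal L_\tau\{G_B(W)\}-E_\zeta[\mathcal L_\tau\{G_B(W')\}+p\mathcal L_\tau(FF^*)]\ge\lambda_2\{\mathcal L_\tau(\Sigma/2)-E_\zeta\mathcal L_\tau(FF^*)\}.$$

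The kernel $G_{B\cup\{i\}}(W)$ has the same non-zero eigenvalues as $\sum_j\lambda_jF_j^*F_j$. This matrix equals its counterpart for $W'$ plus $pF^*F$. The last inequality therefore also holds with $B\cup\{i\}$ and $\Sigma'$ in place of $B$ and $\Sigma$. By lemma 2, applied to $\tau^{-1/2}F_j$, the two right-hand sides sum to at least $\lambda_2\tau H/48$, where

$$H=\operatorname{tr}q(\Sigma/\tau)+\operatorname{tr}q(\Sigma'/\tau).$$

The function $\tau\mapsto\tau\ell(x/\tau)$ is concave with derivative $q(x/\tau)$. Also $FF^*\le\Sigma$, $F^*F\le\Sigma'$ and $E_\zeta(p)\le5\lambda_2/2$. Thus

$$2E_\zeta[p\{\mathcal L_{\theta\tau}(FF^*)-\mathcal L_\tau(FF^*)\}]\le\tfrac52\lambda_2(\theta-1)\tau H=\lambda_2\tau H/48.$$

Combining these bounds, halving and averaging over $B$ proves inequality (12).

At the major child, $\Phi_\tau(uW_u)=\Phi_\tau(W_u)$. At a leaf, $\Phi_\tau(\chi_v)=\|\chi_v\|^2\tau\ell(1/\tau)$. Applying inequality (12) conditionally at each of the boundedly many rotations gives

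$$E_\zeta\sum_v\|\chi_v\|^2\tau_v\ell(1/\tau_v)\le\Phi_\tau(X'),\qquad\tau_v=\theta^{J(v)}\tau.$$

We have $\{\tau\ell(1/\tau)\}^{-1}=\{1+(1+1/\tau)^{1/2}\}/2\le1+1/(4\tau)$. From $\ell(x)\le\min(x,2x^{1/2})$ and the Cauchy–Schwarz inequality,

$$\Phi_\tau(X')\le\min\{V,\ T_N(X')+2(\tau N)^{1/2}V\}.$$

It follows that

$$E_\zeta\sum_{J(v)>K}\|\chi_v\|^2\le T_N(X')+\{2(\tau N)^{1/2}+(4\theta^K\tau)^{-1}\}V.$$

For $\tau=N^{-1/3}\theta^{-2K/3}/4$ the expression in braces equals $2(N\theta^{-K})^{1/3}$. Equation (9) and lemma 1 complete the proof. ∎

### A.3. Proof of theorem 2

Fix a real product function $y$. During step 2 in argument $i$, let $z$ and $z'$ be the projections of $y_i$ on the ranges of the kernels of $W$ and $W'=W-uW_u$. We claim that

$$E_\zeta\{\|W'\|\|z'\|+\theta\|W_u\||\langle z,u\rangle|\}\le\|W\|\|z\|.\tag{13}$$

The case $z=0$ is trivial, so by homogeneity assume $\|W\|=\|z\|=1$. With $x_j=\lambda_j^{-1/2}\langle z,\psi_j\rangle$,

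$$|\langle z,u\rangle|=p^{1/2}t,\qquad t=|\zeta x_1+x_2|/(1+\zeta^2)^{1/2}.$$

Then $\|W'\|\|z'\|=\{(1-p)(1-pt^2)\}^{1/2}\le1-p(1+t^2)/2$. The left-hand side of inequality (13) is therefore at most

$$1-\tfrac12E_\zeta\{p(t-1)^2\}+(\theta-1)E_\zeta(pt).$$

The three values of $t$ are $|x_2|$ and $|x_2\pm\sqrt3x_1|/2$. The largest, say $m$, is the sum of the other two. Hence $\sum t=2m$ and

$$\sum(t-1)^2\ge3m^2/2-4m+3\ge(3\sqrt2-4)m\ge0.24m.$$

Since $\lambda_2\le p\le4\lambda_2$, the subtracted term is at least $\lambda_2m/25$ and the added term is at most $\lambda_2m/45$. This proves inequality (13).

Iterating within each node and then down the tree gives

$$E_\zeta\sum_v\theta^{J(v)}\|\chi_v\||\langle y,e_v\rangle|\le V^{1/2}.$$

For any score $Z$ it follows that $E_\zeta|\langle X'-X_{P,K},Zy\rangle|\le\theta^{-K}V^{1/2}\|Z\|$. By inequality (10),

$$|\langle X-X',Zy\rangle|\le(V/P)^{1/2}\|Z\|\sum_{i=1}^d\|D_iy\|\le(dV/P)^{1/2}\|Z\|.$$

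Let $Y$ be admissible for $Q_N^{\rm r}$ and put $R=X-X_{P,K}$. Summing over the terms of $Y$,

$$E_\zeta|\langle R,Y\rangle|\le N^{1/2}\{(d/P)^{1/2}+\theta^{-K}\}V.$$

Finally $\|R\|^2=\langle R,X\rangle\le\frac12\|R\|^2+\frac12\|X-Y\|^2+\langle R,Y\rangle$. Take expectations and the infimum over $Y$. ∎

### A.4. Proof of theorem 3

Throughout, $N$ is sufficiently large and the scores $Z$ are independent standard normal variables.

*Part (a).* Put $m=\lfloor\log_2N\rfloor$ and $h=\lfloor d/m\rfloor$, so that $h\ge m^2$ and $h\ge d^{1/2}$. Form $m$ blocks of $h$ arguments. Take real orthonormal $f_0,f_1$ and put

$$f_\pm=(1-1/h)^{1/2}f_0\pm h^{-1/2}f_1.$$

For $\sigma\in\{+,-\}^m$, let $y_\sigma$ have the factor $f_{\sigma_b}$ throughout block $b$ and $f_0$ in the left-over arguments. Let $X=2^{-m/2}\sum_\sigma Z_\sigma y_\sigma$. Then $V=1$ and $Q_N=Q_N^{\rm r}=0$. The covariance $C$ of $X$ is a tensor product, whose factor on each block is the average of the projections on $f_+^{\otimes h}$ and $f_-^{\otimes h}$.

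Let $e_1,\ldots,e_M$ be orthonormal product functions with $4M\le h^{m/100}$, and put $p_v=\langle Ce_v,e_v\rangle$. Terms with $p_v<1/(4M)$ contribute less than $1/4$ in total. From now on consider only the other terms. For these, $p_v\ge h^{-m/100}$.

Put $\tau=h^{-1/4}$ and $\delta=(2/h)^{1/2}\ge\|f_\pm-f_0\|$. For a factor $u$ of $e_v$ within a block, let $\alpha=|\langle u,f_0\rangle|$. Call $u$ *far* if $\alpha^2<\tau$, *near* if $\alpha^2>1-\tau$, and *intermediate* otherwise. Let $S_v$ be the set of blocks in which $e_v$ has a far factor.

A far factor satisfies $|\langle u,f_\pm\rangle|^2\le4\tau\le h^{-1/5}$. Thus $p_v\le h^{-|S_v|/5}$, which gives $|S_v|\le m/20$. An intermediate factor satisfies

$$|\langle u,f_\pm\rangle|^2\le(\alpha+\delta)^2\le\alpha^2\exp(2\delta\tau^{-1/2})\le\exp(-\tau/2).\tag{14}$$

The number $k_v$ of intermediate factors is therefore at most $m\log h/(50\tau)$. In particular,

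$$k_v\le h/2,\qquad\exp(2\delta\tau^{-1/2}k_v)\le e^{m/100}.\tag{15}$$

A block outside $S_v$ has $j\ge h/2$ near factors. Their product $g$ satisfies

$$\tfrac12\{|\langle g,f_+^{\otimes j}\rangle|^2+|\langle g,f_-^{\otimes j}\rangle|^2\}\le\tfrac12\{1+(1-2/h)^j\}\le0.7.\tag{16}$$

Obtain $\tilde e_v$ from $e_v$ by replacing every near factor in the blocks outside $S_v$ by $f_0$. Obtain $C_S$ from $C$ by replacing its factor on every block outside $S$ by the projection on $f_0^{\otimes h}$. Then $\operatorname{tr}C_S=1$, and inequalities (14)–(16) give

$$p_v\le0.7^{19m/20}e^{m/100}\langle C_{S_v}\tilde e_v,\tilde e_v\rangle.$$

The functions $\tilde e_v$ that share a set $S_v=S$ are still orthonormal. Indeed, two distinct $e_v$ have orthogonal factors in some argument. If that argument is in a block and one of these factors is near, Bessel's inequality for $f_0$ forces the other to be far. The block then belongs to $S$. In every case, the two orthogonal factors have not been changed.

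Consequently $\sum_{v:S_v=S}\langle C_S\tilde e_v,\tilde e_v\rangle\le1$. By the entropy bound on binomial sums, at most $e^{m/5}$ sets have $|S|\le m/20$. The terms under consideration thus contribute at most

$$e^{m/5}\,0.7^{19m/20}e^{m/100}\le e^{-m/8}\le1/4.$$

Less than half the variance is explained. Explaining half therefore requires $M>h^{m/100}/4\ge d^{\,c\log N}$.

*Part (b).* For $d>N$ this follows from part (a), so let $d\le N$. Put

$$\nu=\lfloor N^{1/8}\rfloor,\qquad m=\min\{d,\lfloor\tfrac12\log_{15}\nu\rfloor\}\ge2.$$

Call the first $m$ arguments *active*. For each of them, identify the span $\mathcal V_i$ of $\nu$ real orthonormal functions with $\mathbb C^\nu$. Draw $a_{ki}$, $k\le N$, independently and uniformly from $\{\pm\nu^{-1/2}\}^\nu$. For the other arguments, let $\mathcal V_i$ be the constants and $a_{ki}=1$.

For a set $I$ of active arguments and unit vectors $u_i\in\mathcal V_i$, put

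$$\Lambda_k(I,u)=\prod_{i\in I}\nu|\langle a_{ki},u_i\rangle|^2.$$

We claim that some realization satisfies

$$\sup_{I,u}N^{-1}\#\{k:\Lambda_k(I,u)>2\nu\}\le2\nu^{-5/2}.\tag{17}$$

Khintchine's inequality for real and imaginary parts, with Minkowski's inequality, gives $E(\Lambda_k^3)\le15^m\le\nu^{1/2}$. Hence $\Pr(\Lambda_k>\nu)\le\nu^{-5/2}$. Moving each $u_i$ by at most $1/(2m\nu^m)$ changes $\Lambda_k$ by at most 1. Nets of this mesh contain $\exp\{O(\nu\log^3\nu)\}$ choices of $(I,u)$ in total. By Hoeffding's inequality, at a given choice the fraction of $k$ with $\Lambda_k>\nu$ exceeds $2\nu^{-5/2}$ with probability at most $\exp(-2\nu^3)$. A union bound proves the claim.

Fix such a realization and let $X=N^{-1/2}\sum_kZ_k\prod_ia_{ki}$. Again $V=1$ and $Q_N=Q_N^{\rm r}=0$.

Take a nested system with $M$ leaves. Enlarge its tree so that, at every node with argument $i$, the span of the edge functions contains $\mathcal V_i$. Write the projection of an edge function on $\mathcal V_i$ as $\alpha u$, with $\|u\|=1$ and $0\le\alpha\le1$. Give the edge the weight $\alpha^2/\dim\mathcal V_i$. Sibling weights sum to 1.

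For a node $v$, let $w_v$ be the product of the weights on its path. Let $\Lambda_k(v)$ be evaluated at the active vectors $u$ on that path. For each $k$, the numbers $w_v\Lambda_k(v)$ are the node probabilities of a random path, which takes an edge with function $f$ with probability $|\langle a_{ki},f\rangle|^2$. Choose $k$ uniformly and then follow this path. The probability of reaching a leaf is exactly the variance that it explains.

We stop the path when $\Lambda_k$ first exceeds $2\nu$, adapting the stopping argument of Bennett *et al.* (1999). Initially $\Lambda_k=1$. It changes only at active edges, and grows by a factor of at most $\nu$ at each, so its stopped value is at most $2\nu^2$. For each $j\le m$, the nodes that immediately follow a $j$th active edge have total weight 1. By inequality (17), the probability of stopping is at most

$$m\cdot2\nu^2\cdot2\nu^{-5/2}\le1/4.$$

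Every leaf has $w_v\le\nu^{-m}$, so it is reached without stopping with probability at most $2\nu^{1-m}$. The original leaves therefore explain at most $1/4+2M\nu^{1-m}$. Explaining half the variance requires $M\ge\nu^{m-1}/8$. Since $\log(Nd)\le2\log N$, this is the required bound. ∎

### A.5. Proof of theorem 4

Given the earlier groups, $\hat\Gamma_i$ is unbiased for the compression $\Gamma_i$ of $G_{\{1,\ldots,i\}}$ to $\mathcal E_i$. Put $\delta_i=\|\hat\Gamma_i-\Gamma_i\|_{\rm HS}$. Since $E|g(S)|^2=\dim\mathcal E_i\le rL$, assumption 1 gives

$$E(\delta_i^2)\le\kappa V^2(rL)^2/n_0\le V^2/r^2.$$

Let $\Pi_i$ and $\Pi_i'$ project the first $i$ arguments on $\mathcal U_i$ and $\mathcal E_i$ respectively. Then $\Pi_0=I$ and $\Pi_{i-1}\ge\Pi_i'\ge\Pi_i$. Put $X''=\Pi_dX$ and decompose orthogonally:

$$X-X''=R_0+\sum_{i=1}^dR_i,\qquad R_0=\sum_{i=1}^d(\Pi_{i-1}-\Pi_i')X,\qquad R_i=(\Pi_i'-\Pi_i)X.$$

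Assumption 2 gives $\|R_0\|^2\le\eta^2V$. By Weyl's inequality,

$$\lambda_1\{G_{\{1,\ldots,i\}}(R_i)\}\le V/r+2\delta_i.$$

Let $Y$ have $N$ product terms. Replacing $Y$ by its best scalar multiple, assume $\|Y\|^2\le V$. As a matrix with rows indexed by the first $i$ arguments, $(\Pi_i'-\Pi_i)Y$ has rank at most $N$. Hence

$$|\langle R_i,Y\rangle|\le\{N(V/r+2\delta_i)\}^{1/2}\|(\Pi_i'-\Pi_i)Y\|.$$

The Cauchy–Schwarz and Jensen inequalities give $E|\langle X-X'',Y\rangle|\le(1+\sqrt3)\eta V$. Expanding the squares,

$$\begin{aligned}E\{\|X-X''\|^2+\|X''-Y\|^2\}&=\|X-Y\|^2+2E\operatorname{Re}\langle X-X'',Y\rangle\\&\le\|X-Y\|^2+5.5\eta V.\end{aligned}\tag{18}$$

Let $\Delta$ be the trace norm distance between $\hat C$ and the covariance of $X''$. Taking positive parts is a contraction in the Hilbert–Schmidt norm, so $\Delta\le r^{1/2}\delta_d$ and $E(\Delta)\le\eta V$.

Under a covariance $C$, a projection $\Pi$ leaves variance $\operatorname{tr}\{(I-\Pi)C\}$ unexplained. The benchmark $Q_N$ is an infimum of such expressions. Both are therefore 1-Lipschitz in the trace norm. Theorem 1 for $\hat C$, whose trace is at most $V+\Delta$, yields

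$$E_\zeta\|X''-\hat\Pi X''\|^2\le\|X''-Y\|^2+\eta V+3\Delta.\tag{19}$$

This also holds if $\hat C=0$, in which case $\hat\Pi=0$. Finally,

$$\|X-\hat\Pi X\|^2\le\|X-\hat\Pi X''\|^2\le2\|X-X''\|^2+2\|X''-\hat\Pi X''\|^2.$$

Inequalities (18) and (19) bound the expectation by $2\|X-Y\|^2+19\eta V$. Take the infimum over $Y$. ∎
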